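# STABLE CAUSAL THEORIES: SOLVING CONSTRAINT NETWORKS WITHOUT KNOWING THEIR ORDERING

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Pearl showed how to arrange constraints into a causal (backtrack-free) theory when each constraint can be given outputs of its own. We replace this requirement by a semantic one. An ordering is *$k$-stable* if it is causal and remains so whenever variables outside some fixed set of $k$ are deleted. The theories built by their procedure are 0-stable, and every causal theory on $n$ variables is $n$-stable. We solve any specification having an unknown $k$-stable ordering in time $n^k$ times a fixed polynomial, for explicitly listed domains of any size and efficiently checkable constraints of any arity. Under the Strong Exponential Time Hypothesis, the exponent cannot be lowered to $(1-\varepsilon)k$. When $k$ and the domain size are fixed and the forbidden tuples are listed, we also construct a $k$-stable ordering in polynomial time whenever one exists. Without stability, even for three-literal clauses, deciding whether a causal ordering exists is $\Sigma_2^p$-complete, and finding a solution is NP-hard even when such an ordering is promised.

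## 1. Introduction

A backtrack-free constraint network is easy to solve for someone who knows the order in which its variables should be taken. That order, however, is not part of the constraints. Suppose that the clauses describing a circuit are shuffled and mixed with other true statements about its wires. The original order still produces a solution without search, but every wire may now occur in many constraints, and nothing marks it as an input or an output. The aim of this paper is to determine when the mere existence of a good ordering makes a network easy.

Dechter and Pearl [1991] call a specification with such an ordering a *causal theory*. Their Theorems 3 and 4 recover the ordering in an important case: every constraint accepts all values of its inputs, and the constraints can be assembled acyclically with no shared outputs. Their procedure finds such an assembly, a *legal dag*, by repeatedly removing a constraint whose outputs occur nowhere else. They pose the problem for arbitrary specifications (their Task 3) without determining its complexity.

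Other ordered classes rest on local consistency. They include networks of small width [Freuder, 1982], networks with the broken-triangle property [Cooper et al., 2010], and extensions of that property to higher levels of consistency [Naanaa, 2013; Cooper et al., 2015]. Once the required consistency holds, these classes share a feature with legal dags: the ordering stays backtrack-free when variables are deleted. We call this feature **stability** (Section 2), and we show that it suffices by itself. It may even fail for $k$ unknown variables, the **anchors**, at the cost of a factor of about $n^k$.

Our method (Section 3) assigns variables greedily, counts the dead-ends met at each, and restarts with the most frequent offenders first. With no anchors it meets at most $n(n-1)/2$ dead-ends. Reordering by blame is the "squeaky wheel" heuristic of [Joslin and Clements, 1999]. The counting argument is borrowed from the on-line learning of decision lists [Blum, 1998] and hidden priority orders [Blum et al., 2015]. Our contribution is to identify a condition under which dead-ends are valid evidence for such a learner, to extend the argument to anchors and clusters, and to prove lower bounds.

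Section 4 turns to the ordering itself. For bounded domains and listed forbidden tuples, we extend the legal-dag theorem to every fixed number of anchors. For unbounded domains, we show that computing a causal ordering of a stable network is NP-hard. Hence, unless P = NP, no method that begins by finding a causal ordering covers all the networks solved in Section 3. Section 5 shows that the dependence on $k$ is necessary under standard assumptions. The nearest hardness results known to us concern different properties: Davis–Putnam simplicial orderings are NP-complete to detect [Ordyniak et al., 2013], and minimal networks are NP-hard to solve [Gottlob, 2012].

## 2. Definitions and Preliminaries: Dead-Ends and Stable Orderings

A **constraint specification** $CS$ has a set $V$ of $n\ge1$ variables with explicitly listed, finite, nonempty domains, and constraints on nonempty subsets of $V$, called scopes. Unless stated otherwise, we assume only that a tuple can be checked against a constraint in time polynomial in the input size $|CS|$. For $U\subseteq V$, the specification $CS[U]$ keeps the variables of $U$ and the constraints whose scopes lie in $U$. We write $\mathrm{pred}_d(X)$ for the set of variables preceding $X$ in an ordering $d$.

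**Definition 1 (Dead-ends and causal orderings):** An assignment $\alpha$ to $S\subseteq V$ is **consistent** if it satisfies $CS[S]$. A **dead-end** with **support** $S$ is a pair $(\alpha,X)$ such that $\alpha$ is a consistent assignment to $S$, $X\notin S$, and no value of $X$ extends $\alpha$ consistently. An ordering $d$ is **causal** if no dead-end $(\alpha,X)$ has support $\mathrm{pred}_d(X)$.

Equivalently, every consistent assignment to an initial segment of $d$ extends to a solution. This is the backtrack-free form of causality [Dechter and Pearl, 1991, Theorem 1]. We include the empty segment, so a specification with a causal ordering is satisfiable.

**Definition 2 (Stability):** Let $A\subseteq V$. An ordering $d$ is **$A$-stable** if its restriction to $U$ is causal for $CS[U]$ whenever $A\subseteq U\subseteq V$. The members of $A$ are **anchors**. The ordering is **$k$-stable** if it is $A$-stable for some $A$ with $|A|\le k$, and **stable** if it is 0-stable. A specification is $k$-stable if it has a $k$-stable ordering.

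Throughout, $0\le k\le n$. Enlarging $A$ preserves $A$-stability, and the $V$-stable orderings are exactly the causal ones. Anchors may lie anywhere in the ordering.

Say that a dead-end $(\alpha,X)$ with support $S$ **refutes** $(d,A)$ if

$$A\cap \mathrm{pred}_d(X)\ \subseteq\ S\ \subseteq\ \mathrm{pred}_d(X). \tag{1}$$

**Lemma 1:** An ordering $d$ is $A$-stable iff no dead-end refutes $(d,A)$.

*Proof:* The restriction of $d$ fails to be causal for $CS[U]$ iff some dead-end $(\alpha,X)$ with $X\in U$ has support $U\cap\mathrm{pred}_d(X)$. If $U\supseteq A$, this support satisfies (1). Conversely, every $S$ satisfying (1) arises from $U=S\cup\{X\}\cup A$. □

When the legal-dag procedure succeeds, it yields a numbering $C_1,\dots,C_t$ of the constraints, with scopes $S_j$ and nonempty output sets $O_j\subseteq S_j\setminus(S_1\cup\dots\cup S_{j-1})$. Every assignment to $S_j\setminus O_j$ extends to a tuple of $C_j$. The causal theory is then obtained by splitting each constraint into constraints with one output each.

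**Lemma 2:** The causal theory obtained from a legal dag is stable.

*Proof:* After splitting, each $O_j$ is a singleton. List first the variables that are not outputs, then $O_1,\dots,O_t$. A variable is last in the scope of at most one constraint, and it is the output of that constraint. So every consistent assignment to some of its predecessors extends to it, and Lemma 1 applies. □

For tables of allowed tuples the splitting can be avoided, so the outputs need not be known. Call an assignment consistent only if it agrees with some tuple of every constraint. The same ordering then has no refuting dead-end: a variable of $O_j$ can copy its value from a matching tuple of $C_j$, earlier constraints do not involve it, and later ones have only inputs assigned. Theorems 1 and 2 below work unchanged with this test.

Likewise, any sufficient condition for backtrack-free search that survives deletion of variables implies stability. This covers the consistency-based classes of the Introduction once their consistency has been enforced with no domain emptied. We do not replace that enforcement step. Nor do we claim to cover classes that depend on choosing particular values or revising earlier ones [Cooper and Živný, 2016; Cooper et al., 2019].

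**Example 1:** Put equality constraints around a cycle of Boolean variables $X_1,\dots,X_{k+3}$. Every variable is in two constraints, so there is no legal dag. The listed ordering is $k$-stable, with anchors $X_2,\dots,X_{k+1}$. Indeed, only the last variable has two earlier neighbors, and when both are assigned, the path through the anchors makes them equal.

No ordering can do with fewer anchors. Deleting any of the $k$ non-neighbors of its last variable allows the two neighbors to differ. Thus the classes grow strictly with $k$.

## 3. Solving a Specification Without Its Ordering

**Task 1:** Given a $k$-stable $CS$, but neither its ordering nor its anchors, find a solution.

We separate the choice of orderings from their use. An **examiner** is any routine that, given $(d,A)$, either accepts or returns a dead-end refuting $(d,A)$. It is allowed to accept even when a refutation exists. Put $b=kn^2+n(n-1)/2$.

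**Procedure reorder** $(CS,k)$

1. For each sequence $A_1,\dots,A_k$ of distinct variables, perform steps 2 and 3 with $A=\{A_1,\dots,A_k\}$. (For $k=0$ there is one sequence, the empty one.)
2. Set $c(A_i)=i\,n$ for each $i$, and $c(X)=0$ for $X\notin A$.
3. Repeat $b+1$ times:
   - Let $d$ list the variables by nonincreasing $c$, breaking ties arbitrarily.
   - Submit $(d,A)$ to the examiner, and stop if it accepts.
   - If it returns $(\alpha,X)$, increase $c(X)$ by one.
4. If all sequences are exhausted, report that $CS$ is not $k$-stable.

**Theorem 1:** Procedure **reorder** makes at most $(k+1)n^{k+2}$ submissions. If $CS$ is $k$-stable, it ends with an acceptance, whatever the examiner. If moreover $k=0$, it receives at most $n(n-1)/2$ dead-ends.

*Proof:* There are at most $n^k$ sequences, and $b+1\le(k+1)n^2$. This gives the first claim.

Let $d^*$ be $A$-stable, where we may assume $|A|=k$. Number the anchors from the latest in $d^*$, called $A_1$, to the earliest, called $A_k$. Unless the procedure has already stopped, it reaches this sequence. Define $h(A_i)=in$. For $X\notin A$, define $h(X)=in+m$, where $X$ is followed in $d^*$ by $m$ variables, $i$ of which are anchors. Since $i\le m\le n-1$, the function $h$ strictly decreases along $d^*$.

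We claim that, as long as this sequence is in use,

$$c\le h \text{ on } V,\qquad c=h \text{ on } A. \tag{2}$$

This holds after step 2. Suppose it holds when the examiner returns $(\alpha,X)$ with support $S$.

Every anchor $A_i$ preceding $X$ in $d^*$ satisfies $c(A_i)=h(A_i)>h(X)\ge c(X)$. It therefore precedes $X$ in $d$ as well, and belongs to $S$ by (1). Thus $A\cap\mathrm{pred}_{d^*}(X)\subseteq S$.

By Lemma 1 the dead-end does not refute $(d^*,A)$. Hence some $Y\in S$ follows $X$ in $d^*$. Since $Y$ precedes $X$ in $d$,

$$c(X)\le c(Y)\le h(Y)<h(X).$$

So $X$ is not an anchor, and increasing $c(X)$ preserves (2).

The number of dead-ends returned for this sequence is consequently at most $\sum_{X\notin A}h(X)\le kn^2+n(n-1)/2=b$. One of the $b+1$ submissions must be accepted. □

Our main result follows by choosing the examiner.

**Theorem 2:** Given $CS$ and $k$, with no bound on arity or domain size:

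(a) In time $n^k|CS|^{O(1)}$ one can either find a solution or correctly report that $CS$ is not $k$-stable.

(b) If $CS$ is $k$-stable, all its solutions can be listed without repetition with delay $n^k|CS|^{O(1)}$, using memory that may grow with their number.

The $O(1)$ exponents do not depend on $k$.

*Proof:* (a) Let the examiner make one pass along $d$, giving each variable any consistent value. It accepts if it completes a solution. Otherwise it has found a dead-end $(\alpha,X)$ with support $\mathrm{pred}_d(X)$, which refutes $(d,A)$. Apply Theorem 1.

(b) Let the examiner search depth-first through the consistent assignments to initial segments of $d$. It returns the first dead-end it meets, and accepts if it finishes without one. Every leaf is a solution or a dead-end, and polynomial time separates consecutive leaves. The accepted search visits every solution.

There are at most $M=(k+1)n^{k+2}$ searches. So at most $M$ leaves are dead-ends, and each solution is visited at most $M$ times. The first $2jM$ leaves therefore include at least $j$ distinct solutions. Record solutions in a trie and put each new one in a queue. Print one from the queue after every $2M$ leaves, and empty the queue at the end. □

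For $k=0$ the count in Theorem 1 is exact.

**Theorem 3:** Consider a deterministic strategy that submits orderings until one is accepted, and learns about the constraints only through the dead-ends returned. For every $n$ there are a stable binary specification and an examiner that make it receive at least $n(n-1)/2$ dead-ends.

*Proof:* Let every variable have domain $V$. For an ordering $\pi$, define $CS_\pi$ as follows: whenever $X$ precedes $Y$, a constraint on $\{X,Y\}$ forbids $Y$ to take the value $X$. A variable can always take its own name, so $\pi$ is stable. If $X\in U$ is not the $\pi$-last member of $U$, giving every member of $U\setminus\{X\}$ the value $X$ creates a dead-end at $X$. Call it $e(U,X)$.

The examiner fixes $\pi$ from the end. It keeps a final segment $T$, initially empty, and marks some members of $R=V\setminus T$. It treats a submission $d$ as follows.

- If $d$ does not end with $T$, take the last position at which they disagree. Let $U$ be the initial segment of $d$ ending there, with last variable $X$. Return $e(U,X)$.
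- If $d$ ends with $T$ and $R$ is empty, accept.
- Otherwise, let $X$ be the last member of $R$ in $d$. If $X$ is the only unmarked member of $R$, move it to the front of $T$, erase all marks, and reconsider $d$. If not, mark $X$ and return $e(R,X)$.

At every stage, all answers given so far are valid for every $\pi$ consisting of $R$, with an unmarked member last, followed by $T$. Reducing $|R|$ from $r$ to $r-1$ requires $r-1$ marks, and each mark costs a dead-end. Summing over $r$ gives the bound. □

Dechter and Pearl suggest treating clusters of variables as single objects when no legal dag exists. The counters can find such clusters too.

**Definition 3 (Stable clusterings):** An ordered partition $(B_1,\dots,B_m)$ of $V$ is a **stable clustering** if, for each $i$, every consistent assignment to a subset of $B_1\cup\dots\cup B_{i-1}$ extends consistently to $B_i$. Its **width** is $\max_i|B_i|$.

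**Theorem 4:** Given $w$ and a specification with an unknown stable clustering of width at most $w$, a solution can be found in time $|CS|^{O(w)}$.

*Proof:* Keep a counter $c(B)$, initially zero, for each nonempty set $B$ of at most $w$ variables. A pass starts with $U=V$ and repeatedly removes from $U$ such a subset with least counter. It then assigns the removed sets in reverse order, trying all value combinations of each until one is consistent. If some $B$ cannot be assigned, increase $c(B)$ and start a new pass.

For nonempty $B\subseteq B_j$, put $h(B)=|B_j\cup\dots\cup B_m|-|B|$. We show that $c(B)\le h(B)$ always holds for these sets. Suppose a pass fails at $B$, which was removed from $U$. Let $B_i$ be the last cluster meeting $U$, and let $B^*=U\cap B_i$. Definition 3 gives $B\ne B^*$, and the choice of $B$ gives

$$c(B)\le c(B^*)\le h(B^*)\le n-1.$$

If $B$ lies within a cluster, then either that cluster precedes $B_i$ or $B\subsetneq B^*$. In both cases $h(B)>h(B^*)$, so the invariant is preserved. The display also shows that no counter ever exceeds $n$. There are at most $n^w$ counters, so at most $n^{w+1}$ passes fail. □

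## 4. Recovering the Ordering

The ordering accepted in Theorem 2(a) has produced one solution, but it need not be causal.

**Task 2:** Given $CS$ and $k$, find a $k$-stable ordering whenever one exists.

**Theorem 5:** Suppose that all domains have size at most $q$ and that constraints are given by lists of forbidden tuples, as clauses are. In time $(qn)^k|CS|^{q+O(1)}$ one can return a $k$-stable ordering if one exists, and otherwise report that none does.

*Proof:* We build an examiner that accepts only if no refutation exists. For each variable $X$, it tries all ways of choosing

- an assignment to $A\cap\mathrm{pred}_d(X)$, and
- for each value $v$ of $X$, a forbidden tuple $\tau_v$ containing $X=v$.

If these pieces agree outside $X$, it forms their union $\alpha$, omitting $X$, and tests whether $(\alpha,X)$ is a dead-end refuting $(d,A)$. There are at most $nq^k|CS|^q$ candidates.

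Suppose some dead-end $(\beta,X)$ refutes $(d,A)$. Since $\beta$ is consistent, each extension by $X=v$ contains a forbidden tuple $\tau_v$ involving $X$. Restrict $\beta$ to the variables of these tuples and of $A\cap\mathrm{pred}_d(X)$. The result is still a refuting dead-end, and it is a candidate. By Lemma 1, the examiner accepts exactly the $A$-stable orderings. Theorem 1 completes the proof. □

To obtain a dag, direct the variables of each scope toward its last member. Every ordering respecting this dag is causal [Dechter and Pearl, 1991, Lemma 1].

The bound on domain size cannot be dropped from Theorem 5, although Theorem 2 does not need it.

**Theorem 6:** For binary constraints given as tables over unbounded domains, deciding stability is coNP-hard. Unless P = NP, no polynomial-time algorithm returns a causal ordering for every stable specification of this kind.

*Proof:* Let $\psi_1,\psi_2$ be CNF formulas without tautological clauses. Let $W\neq\emptyset$ be the set of variables occurring in at least one of them. The specification has the Boolean variables $W$ and two further variables $U_1,U_2$. The values of $U_i$ are of two separate kinds:

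- a literal over $W$, which requires that literal to be true;
- a clause of $\psi_i$, which requires each of its literals to be false.

These requirements are binary constraints between $U_i$ and the members of $W$. One more constraint forbids $U_1$ and $U_2$ to take literal values simultaneously.

*If $\psi_i$ is unsatisfiable, the ordering $W,U_{3-i},U_i$ is stable.* There are no constraints within $W$. Given a partial assignment to $W$, complete it arbitrarily. Then $U_{3-i}$ can take a true literal, and $U_i$ can take a falsified clause whatever the value of $U_{3-i}$.

*Every causal ordering ends with some $U_i$ for which $\psi_i$ is unsatisfiable.* Let $x$ be the last member of $W$. It occurs, as a literal $\ell$, in a clause $C$ of some $\psi_j$. If both $U_1$ and $U_2$ precede $x$, set $U_j=C$ and $U_{3-j}=\ell$, and assign $W\setminus\{x\}$ so as to falsify the other literals of $C$. This is a dead-end at $x$. Hence the ordering ends with some $U_i$. A model of $\psi_i$, together with a true literal for $U_{3-i}$, would be a dead-end at $U_i$.

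Taking $\psi_1=\psi_2$ proves coNP-hardness. For the second claim we use the self-reduction argument of [Selman, 1979]. Given a formula $\psi$, let $\psi_1,\psi_2$ be its two restrictions on one variable. If no variables remain, evaluate them directly. Otherwise, run the supposed algorithm on the specification above, within its time bound. If it returns an ordering ending in $U_i$, keep $\psi_{3-i}$; in any other case keep either formula.

If exactly one restriction is satisfiable, the specification is stable and that restriction is kept. So the formula kept is satisfiable iff $\psi$ is. Iterating decides satisfiability in polynomial time. □

We next settle the complexity of Dechter and Pearl's Task 3. Below, circuits have fan-in at most two and are written as clauses in the usual way. Each gate has its own variable. Its clauses contain that variable, have at most three literals, and allow exactly the correct value.

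**Theorem 7:** Deciding whether a specification has a causal ordering is $\Sigma_2^p$-complete, even for clauses of at most three literals.

*Proof:* For membership, guess the ordering and check that no assignment to an initial segment is a dead-end at the next variable.

For hardness, start from the $\Sigma_2^p$-complete question whether $\exists z\,\forall u\ \psi(z,u)$ [Stockmeyer, 1976], where $z=(z_1,\dots,z_m)$ and $m\ge1$. Take the clauses of a circuit for $\psi$ with output gate $o$. Add a variable $y$, a variable $p_\ell$ for each literal $\ell$ over $z$, and, for all $\ell$ and $i$, the clauses

$$\neg y\vee\neg o,\qquad \neg y\vee p_\ell,\qquad \neg y\vee\neg p_\ell\vee\ell,\qquad y\vee p_{z_i}\vee p_{\neg z_i}.$$

Every solution has $y=0$, because $y=1$ would make all literals true.

Suppose $\psi(w,u)$ holds for all $u$. List the circuit variables in topological order, then the $p_\ell$ with $\ell$ true in $w$, then $y$, then the other $p_\ell$. There is no dead-end before $y$, and $y=0$ is always available. The value $y=1$ is never consistent at that point, since it requires $z=w$ and $o=0$. Each remaining $p_\ell$ can then be set to 1. The ordering is causal.

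Conversely, let $d$ be causal and put $P=\mathrm{pred}_d(y)$. Only gate clauses lie within $P$. Suppose $P$ contains both $p_{z_i}$ and $p_{\neg z_i}$. Take any correct evaluation of the circuit, set all $p_\ell=0$, and restrict to $P$. This assignment is consistent and extends to no solution, a contradiction.

So some assignment $w$ to $z$ makes $\ell$ true for every $p_\ell\in P$. Suppose $\psi(w,u)$ is false for some $u$. Evaluate the circuit on $(w,u)$, set $y$ and all $p_\ell$ to 1, and restrict to $P\cup\{y\}$. Again the assignment is consistent and extends to no solution. Hence $\psi(w,u)$ holds for all $u$. □

## 5. The Cost of Anchors

Theorems 2 and 6 show that a network can be easy to solve while its ordering is hard to find. One might therefore hope to solve all causal specifications efficiently, however many anchors they need. We first show that the factor $n^k$ is essentially optimal.

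**Lemma 3:** Let $P$ be a specification with $k$ variables, a common domain $D$, and $t$ constraints of arity at most $a$, where $a\ge2$. One can construct a specification $CS$ with $k|D|+1$ variables and arity at most $a+1$ that is $k$-stable if $P$ is satisfiable, and unsatisfiable otherwise. It has at most $(t+k)|D|^a$ tables, each with at most $(k+1)^{a+1}|D|^a$ rows.

*Proof:* Number the variables of $P$ from 1 to $k$. Introduce a variable $Z$ with domain $\{0,\dots,k\}$. For each $j\le k$ and $c\in D$, introduce $Y_{j,c}$ with domain $\{0,\dots,k\}\times D$. When $Z=s$ and $Y_{j,c}=(r,e)$, say that $Y_{j,c}$ **shows** $e$ if $r=s$, and shows $c$ otherwise. There are two kinds of constraints, and all of them have $Z$ in their scope.

- For all $j$ and $c\ne c'$, the variables $Y_{j,c}$ and $Y_{j,c'}$ show the same value.
- For each constraint of $P$, on variables $j_1,\dots,j_p$, and all $c_1,\dots,c_p\in D$, the values shown by $Y_{j_1,c_1},\dots,Y_{j_p,c_p}$ satisfy it.

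The size bounds are immediate, and a solution of $CS$ shows a solution of $P$.

Let $w$ solve $P$, and put $A=\{Y_{j,w_j}:j\le k\}$. List $A$, then $Z$, then the remaining variables. We check the condition of Lemma 1. No constraint applies within $A$. Given any assignment to $A$, some value of $Z$ differs from all $k$ first coordinates. With that value the anchors show $w$, so it is consistent.

Finally, consider a later variable $Y_{j,c}$ and a consistent assignment to predecessors that include $A$. If $Z$ is unassigned, no constraint applies. If $Z=s$, the anchors show a solution $v$ of $P$, and each assigned $Y_{i,c'}$ shows $v_i$. The value $(s,v_j)$ is then consistent. □

The Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001] states that there is no $\delta>0$ such that, for every $a$, satisfiability of $a$-CNF formulas on $m$ variables can be decided in time $2^{(1-\delta)m}$ times a polynomial.

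**Theorem 8:** Consider finding a solution of a $k$-stable specification whose constraints are tables over unbounded domains. Let $f$ be any computable function.

(a) Time $f(k)|CS|^{O(1)}$ is impossible, even for ternary constraints, unless FPT = W[1].

(b) Under SETH, with arity unrestricted, time $f(k)\,n^{(1-\varepsilon)k}|CS|^{g}$ is impossible for all constants $0<\varepsilon<1$ and $g\ge1$.

*Proof:* Such an algorithm decides $P$ in Lemma 3: run it on $CS$ within its time bound and check the output. For (a), let $P$ express the existence of a $k$-clique, which is W[1]-hard [Downey and Fellows, 1995].

For (b), fix $a\ge2$ and an integer $k\ge4ag/\varepsilon$. Split the $m$ variables of an $a$-CNF formula into $k$ groups of $\lceil m/k\rceil$, padding if necessary. Treat each group as one variable of $P$. Then $n=O(2^{m/k})$, and $CS$ has size and construction time at most $2^{2am/k}$ times a polynomial in $m$. Up to polynomial factors, the total time is

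$$2^{(1-\varepsilon)m+2agm/k}\le 2^{(1-\varepsilon/2)m}.$$

This holds for every $a$, contradicting SETH. □

The general problem remains hard for short clauses, which are among the symmetric causal constraints of [Dechter and Pearl, 1991].

**Theorem 9:** For sets of clauses with at most three literals each, it is NP-hard to distinguish those having a causal ordering from those having no solution. In particular, finding a solution is NP-hard under the promise that a causal ordering exists.

*Proof:* Let $\varphi$ be a formula on $z=(z_1,\dots,z_m)$, with $m\ge1$. For each literal $\ell$ over $z$, introduce a **row** $R_\ell$ of $m$ new Boolean variables. For each ordered pair of literals $\ell,\ell'$, possibly equal, introduce a separate circuit on $R_\ell$ and $R_{\ell'}$ whose output gate $o_{\ell\ell'}$ is 1 iff

$$R_\ell\models\varphi\quad\text{and}\quad\big(R_\ell\models\ell'\ \Rightarrow\ R_{\ell'}=R_\ell\big).$$

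Besides the gate clauses, impose for all $\ell,\ell',j$

$$\ell\to o_{\ell\ell'},\qquad \ell\to\big(R_\ell[j]\leftrightarrow z_j\big). \tag{3}$$

These can be written as clauses of at most three literals. In a solution, any true literal $\ell$ has $R_\ell\models\varphi$. So there is no solution if $\varphi$ is unsatisfiable.

Now let $w\models\varphi$. Call a literal **early** if it is false in $w$, and **late** otherwise. List the variables in five stages, taking gates in topological order:

1. the rows of early literals;
2. the gates of circuits for two early literals;
3. $z_1,\dots,z_m$;
4. the rows of late literals;
5. all remaining gates.

Only gate clauses apply in stages 1 and 2, so these stages have no dead-end. Fix any consistent assignment to them. Call $v\in\{0,1\}^m$ **safe** if $v\models\varphi$ and $R_\ell=v$ for every early $\ell$ true in $v$. Setting $z$ to a safe string satisfies all clauses within stages 1–3.

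We claim that every consistent extension to $z_1,\dots,z_i$, for $0\le i\le m$, is a prefix of a safe string. If it agrees with $w$, use $w$, which is safe because it makes no early literal true. Otherwise it makes some early $\ell$ true. By (3), it agrees with the string $v=R_\ell$, and $o_{\ell\ell'}=1$ for every early $\ell'$. The latter says exactly that $v$ is safe. This proves the claim. Hence stage 3 has no dead-end, and it ends with $z$ safe.

In stage 4, the value $R_\ell[j]=z_j$ is always consistent. After any consistent completion of that stage, $z\models\varphi$ and $R_\ell=z$ for every literal $\ell$ true in $z$. For each such $\ell$, every circuit output $o_{\ell\ell'}$ therefore evaluates to 1. So in stage 5 each gate can take its correct value, and the ordering is causal. □

## 6. Conclusions

The tractability of legal dags does not depend on each constraint having outputs of its own. It is enough that some causal ordering survives the deletion of variables, and that ordering need never be found. If $k$ variables must be exempt from deletion, a solution costs $n^k$ times a fixed polynomial. Under SETH, with domains and arity unrestricted, the coefficient of $k$ in that exponent is optimal. With no limit on $k$, a causal ordering is $\Sigma_2^p$-complete to detect, and solving remains NP-hard when one is promised.

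Two questions are left open. Theorem 8 uses large domains, and we do not know whether Boolean specifications can be solved in time $f(k)|CS|^{O(1)}$. We also do not know the complexity of solving a specification in which every $CS[U]$ has a causal ordering, when these orderings need not agree with one another.
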